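# Spectral Analysis of Data by Second Moments

Claude

*Autonomous unpublished manuscript*

*Simplify, simplify.*

— Henry David Thoreau, *Walden.*

## ABSTRACT

The main theorem of Azar, Fiat, Karlin, McSherry and Saia says that almost all entries of a low rank matrix can be recovered in polynomial time from data that is random, corrupted and incomplete. The usual proofs rest on a bound for the 2-norm of a random matrix. We give a short proof that needs no such bound, no perturbation theory and no exponential tail estimate. It uses a second order Taylor expansion of $\log\det$, followed by Chebyshev's inequality. It covers growing rank, data with only bounded variance, and an arbitrary error matrix of small 2-norm.

## 1. INTRODUCTION

Azar et al. [2] model a data set as an $m\times n$ matrix produced in three stages. Transposing if necessary, we take $m\le n$.

1. **The data $M$:** The entries $M_{ij}$ are independent, with bounded means and variances. We scale by a constant so that $\mathbf E(M_{ij}^2)\le 1$, and write $A=\mathbf E(M)$.

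2. **The error $Z$:** A matrix $Z$ of 2-norm at most $\zeta$ is added. It is otherwise arbitrary, and may depend on $M$.

3. **The omissions $P$:** The value $M_{ij}+Z_{ij}$ is revealed with probability $p_{ij}$, and is otherwise replaced by "?". These choices are independent of one another and of $(M,Z)$. The result is called $A^*$, and we write $p=\min p_{ij}$.

The task is to estimate $A$.

### 1.1 Contributions of this Paper

We prove Theorem 1 of [2], with an explicit error bound.

THEOREM 1. *Let $p=\Omega(1)$, let $A$ have rank $k$ and $k$-th singular value $\sigma_k=\omega(\sqrt n)$, and let $\zeta=o(\sigma_k)$. There is a polynomial time algorithm, with input $P$ and $A^*$, whose output $X$ satisfies*

$$\frac1{mn}\sum_{i,j}(X_{ij}-A_{ij})^2\;\le\;\varepsilon:=\frac{28(\sqrt n+\zeta)}{\sigma_k\sqrt p}+\frac1{mn}=o(1)$$

*with probability at least $1-2/(m+n)$. In that event, all but an $\varepsilon^{1/3}$ fraction of the entries are correct to within $\varepsilon^{1/3}$.*

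#### Justification of Assumptions

Bounded means and variances are the working assumptions of [2]; see its Theorem 7 and the proof of its Theorem 8. Neither can be dropped. Let $J$ be the all-ones matrix. The instances $(M,Z)=(LJ,J)$ and $((L+1)J,0)$, with $L\to\infty$, produce identical data. If instead $M_{ij}$ equals $n^3A_{ij}$ with probability $n^{-3}$ and is zero otherwise, the data is almost always zero.

The algorithm of [2, Section 5.1] has a built-in threshold separating signal from noise. So does ours. It is set by $\zeta$ and does not involve $k$ or $\sigma_k$. Alternatively, $k$ may be built in, and then $\zeta$ is not needed (Section 5.2). No algorithm can do without both (Proposition 7). For the independent, mean zero, bounded variance errors treated in [2], neither is needed: absorb $Z$ into $M$ and take $\zeta=0$.

### 1.2 Earlier Work

#### Spectral proofs

The argument in [2] combines Stewart's perturbation theorem with a random matrix bound going back to Füredi and Komlós [7]. It treats special cases and defers the general model to a full version.

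The shortest proof we know of is a folklore argument in the line of Achlioptas and McSherry [1]. It bounds the Frobenius error of the truncated singular value decomposition (SVD) by $\sqrt{8k}$ times the 2-norm of the noise. Chatterjee [4] gives a related argument for unknown rank. The real work in these proofs is the bound on that 2-norm, which takes either a count of long closed walks or a net of the sphere together with exponential tail bounds. The bound also needs extra hypotheses, and can fail under those of Theorem 1 (see the Appendix).

#### The max-norm

Our estimator is not new. The max-norm was proposed as a regularizer by Srebro, Rennie and Jaakkola [14] and analyzed by Srebro and Shraibman [15]. Foygel and Srebro [6] and Cai and Zhou [3] use it to recover a low rank matrix under independent noise with tail conditions. These analyses pass through Grothendieck's inequality and a union bound over exponentially many sign matrices.

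#### The log-determinant

We avoid both routes by borrowing the potential $\log\det(I+G)$ from online learning. Christiano [5] proved its entrywise strong concavity using the entropy of Gaussians, and Moridomi, Hatano and Takimoto [12] applied it to online collaborative filtering. That strong convexity controls random linear forms is also a known principle [9].

What this paper adds is the observation that these ideas reduce the whole of Theorem 1 to a variance computation, with the concavity read off directly from a second derivative. The only outside result in the proof is that convex programs can be solved in polynomial time.

#### Paper Layout

Section 2 fixes definitions. Section 3 contains the deterministic half of the proof and Section 4 the probabilistic half. Section 5 combines them and gives two variants. The Appendix contains one standard lemma and the counterexamples.

## 2. PRELIMINARIES

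### 2.1 Summary of Notation

We write $|\cdot|$ for the 2-norm of a vector or matrix, $\langle B,C\rangle=\sum B_{ij}C_{ij}$, and $|B|_F^2=\langle B,B\rangle$. Let $N=m+n$. The upper right $m\times n$ block of an $N\times N$ matrix $G$ is denoted $[G]$.

### 2.2 The Max-Norm and its Dual

The **max-norm** $\gamma(X)$ is the least $r$ such that $X_{ij}=u_i\cdot v_j$ for some vectors with $|u_i|^2,|v_j|^2\le r$. Passing to Gram matrices, $\gamma(X)\le r$ exactly when $X=[G]$ for a positive semidefinite $G$ with diagonal entries at most $r$.

The dual norm is

$$w(B)=\max_{\gamma(X)\le1}\langle B,X\rangle .$$

It is subadditive, and $|\langle B,X\rangle|\le w(B)\gamma(X)$.

## 3. THE STABILITY OF LEAST SQUARES

The spectral quantities $\sigma_k$ and $|Z|$ enter through the following lemma.

LEMMA 2. *Let $R=\sqrt{mn}/\sigma_k$. Then $\gamma(A)\le R$ and $w(Z)\le\sqrt{mn}\,|Z|$.*

PROOF. The pseudoinverse $A^+$ has norm $1/\sigma_k$ and satisfies $A=A(A^+A)$. Since $|A_{ij}|\le1$, the rows of $A$ have length at most $\sqrt n$, and the columns of $A^+A$ have length at most $\sqrt m/\sigma_k$. Rescaling the two factors to equalize these bounds gives the first claim.

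If $\gamma(X)\le 1$, then $X=UV^T$ where $U$ and $V$ have rows of length at most 1. Hence $\langle Z,X\rangle=\langle ZV,U\rangle\le|Z|\,|V|_F|U|_F\le\sqrt{mn}\,|Z|$. □

LEMMA 3. *Suppose that $w(Y-A)\le\lambda$ and*

$$|Y-X|_F^2+2\lambda\gamma(X)\le|Y-A|_F^2+2\lambda R+1. \tag{1}$$

*Then $|X-A|_F^2\le4\lambda R+1$.*

PROOF. Expanding the square gives

$$|X-A|_F^2=|Y-X|_F^2-|Y-A|_F^2+2\langle Y-A,\,X-A\rangle. \tag{2}$$

By (1), the first two terms total at most $2\lambda(R-\gamma(X))+1$. By Lemma 2, the last is at most $2\lambda(\gamma(X)+R)$. □

## 4. STABILITY UNDER RANDOM PERTURBATION

It remains to bound $w$ on a random matrix. We smooth the maximum that defines $w$, and then insert the entries one at a time.

THEOREM 4. *Let $W$ be an $m\times n$ matrix of independent, mean zero entries whose variances sum to at most $v$. Then $w(W)\le4\sqrt{Nv}$ with probability at least $1-1/N$.*

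PROOF. We may assume $v>0$. Let $\mu=\sqrt{2v/N}$, and let $\mathcal G$ be the compact convex set of positive semidefinite $N\times N$ matrices with diagonal entries at most 1. Define

$$f(B)=\max_{G\in\mathcal G}\Big(\langle B,[G]\rangle+\mu\log\det(I+G)\Big).$$

Since $0\le\log\det(I+G)\le\operatorname{tr}G\le N$, we have $w\le f$ and $f(0)\le\mu N$.

*One entry.* Let $B'$ be $B$ with $t$ added to entry $(i,j)$. Matrices in $\mathcal G$ have entries in $[-1,1]$, so $|f(B')-f(B)|\le|t|$. Let $G$ attain $f(B)$ and put $g=[G]_{ij}$, which does not depend on $t$. We claim that

$$f(B')\le f(B)+gt+2t^2/\mu. \tag{3}$$

Let $G+H$ attain $f(B')$ and put $h=[H]_{ij}$. For $0\le s\le1$, let $\phi(s)$ be the objective for $B$ evaluated at $G+sH$. Optimality of $G$ gives $\phi'(0)\le0$. With $S=I+G+sH$ and $T=S^{-1/2}HS^{-1/2}$,

$$\phi''(s)=-\mu\operatorname{tr}(S^{-1}HS^{-1}H)=-\mu|T|_F^2 .$$

The diagonal entries of $S$ are at most 2, so the columns of $S^{1/2}$ have length at most $\sqrt2$. Since $H=S^{1/2}TS^{1/2}$, it follows that $|h|\le2|T|_F$. Thus $\phi''\le-\mu h^2/4$, and Taylor's theorem gives

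$$f(B')=\phi(1)+(g+h)t\le f(B)+gt+ht-\mu h^2/8 .$$

The maximum of $ht-\mu h^2/8$ over all real $h$ is $2t^2/\mu$, which proves (3).

*All entries.* Start from the zero matrix and insert the entries $t_1,\dots,t_{mn}$ of $W$ in a fixed order. Let $D_\ell$ be the change in $f$ at step $\ell$, and let $d_\ell$ be its expectation given the earlier entries. The linear term in (3) has conditional mean zero, so $\sum d_\ell\le2v/\mu$.

Each $D_\ell-d_\ell$ has mean zero given the earlier entries, so these variables are uncorrelated. Their variances sum to at most $v$, because $|D_\ell|\le|t_\ell|$. By Chebyshev's inequality, $\sum(D_\ell-d_\ell)\le\sqrt{Nv}$ with probability at least $1-1/N$. In that event,

$$w(W)\le f(0)+\sum_\ell D_\ell\le\mu N+\frac{2v}\mu+\sqrt{Nv}=(2\sqrt2+1)\sqrt{Nv}\le 4\sqrt{Nv}.\qquad\square$$

## 5. DATA MINING

### 5.1 The General Model

#### A Reconstruction Algorithm

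Let $\lambda=7\sqrt{mn/p}\,(\sqrt n+\zeta)$.

1. As in [2], set $Y_{ij}=A^*_{ij}/p_{ij}$ if the entry is revealed, and $Y_{ij}=0$ otherwise.
2. Output an $X$ that minimizes $|Y-X|_F^2+2\lambda\gamma(X)$ to within an additive 1.

Step 2 amounts to minimizing the convex function $|Y-[G]|_F^2+2\lambda\max_aG_{aa}$ over positive semidefinite $G$. Comparison with $G=0$ lets us impose $G_{aa}\le1+|Y|_F^2/\lambda$. The feasible set is then a convex body with explicit inner and outer balls and a polynomial time membership test. Over such a body, the ellipsoid method minimizes an efficiently computable convex function to a prescribed additive accuracy in polynomial time [8].

#### Analysis of the Algorithm

PROOF OF THEOREM 1. Let $\xi_{ij}$ be $1/p_{ij}$ if entry $(i,j)$ is revealed and 0 otherwise. Then $\mathbf E(\xi_{ij})=1$, $\mathbf E(\xi_{ij}^2)\le1/p$, and

$$Y-A=W+W'+Z,\qquad W_{ij}=\xi_{ij}M_{ij}-A_{ij},\qquad W'_{ij}=(\xi_{ij}-1)Z_{ij}. \tag{4}$$

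The entries of $W$ are independent with mean zero, and their variances sum to at most $mn/p$. Conditioned on $Z$, the entries of $W'$ are independent with mean zero, and their variances sum to at most $|Z|_F^2/p\le m\zeta^2/p$.

Apply Theorem 4 to $W$ and $W'$, and Lemma 2 to $Z$. Since $N\le2n$, with probability at least $1-2/N$,

$$w(Y-A)\le4\sqrt{2n}\left(\sqrt{mn/p}+\zeta\sqrt{m/p}\right)+\zeta\sqrt{mn}\le\lambda .$$

The output satisfies (1), because $A$ is a candidate in Step 2 and $\gamma(A)\le R$. Lemma 3 now gives $|X-A|_F^2\le4\lambda R+1=\varepsilon mn$. In particular, at most $\varepsilon^{1/3}mn$ entries are in error by more than $\varepsilon^{1/3}$. □

#### Remarks

1. If $|Z|\le\zeta$ holds only with probability $1-o(1)$, replace $Z$ by 0 on the exceptional event. This adds $o(1)$ to the failure probability.

2. The proof extends to approximately low rank $A$. The rows and columns of its best rank $k$ approximation $A_k$ are projections of those of $A$, so the proof of Lemma 2 gives $\gamma(A_k)\le R$ and $w(A-A_k)\le\sigma_{k+1}\sqrt{mn}$. The error bound therefore holds with target $A_k$ and with $\zeta+\sigma_{k+1}$ in place of $\zeta$.

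### 5.2 Using the Rank Instead of a Threshold

Suppose that $k$ is built in, as it can be when it is a constant. Replace Step 2 by the convex program that minimizes $|Y-X|_F^2$, to within 1, subject to $\gamma(X)\le\sqrt k$. This program does not mention $\zeta$.

The matrix $A$ is feasible by Lemma 6 in the Appendix. Also $k\sigma_k^2\le|A|_F^2\le mn$, so $\gamma(X)\le\sqrt k\le R$. Hence (1) holds, and the proof of Theorem 1 applies unchanged.

### 5.3 Bounded Data

When the data is bounded, the SVD algorithm of [2] can itself be analyzed without a bound on the 2-norm of a random matrix. The first step below is the folklore one. The norm bound is then replaced by the Cauchy–Schwarz inequality.

PROPOSITION 5. *In the setting of Theorem 1, suppose also that all entries of $M$ and $Z$ are $O(1)$. Then the best rank $k$ approximation $Y_k$ of $Y$ satisfies*

$$\frac1{mn}\,\mathbf E\,|Y_k-A|_F^2=O\!\left(\frac{\zeta^2}{\sigma_k^2}+\frac{\sqrt n}{\sigma_k}\right)=o(1).$$

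PROOF. Let $\Pi$ be the orthogonal projection onto the column space of $Y_k-A$. It has rank at most $2k$. Since $|Y-Y_k|_F\le|Y-A|_F$, identity (2) gives $|Y_k-A|_F\le2|\Pi(Y-A)|_F$. For the terms of (4) we have

$$|\Pi Z|_F^2\le2k\zeta^2\qquad\text{and}\qquad|\Pi W|_F^2=\langle\Pi,WW^T\rangle\le\sqrt{2k}\,|WW^T|_F .$$

The diagonal entries of $WW^T$ are $O(n)$. Each other entry is a sum of $n$ independent, bounded, mean zero terms, so its second moment is $O(n)$. Hence $\mathbf E|WW^T|_F^2=O(mn^2)$. The same holds for $W'$ conditioned on $Z$. Therefore $\mathbf E|Y_k-A|_F^2=O(k\zeta^2+n\sqrt{km})$, and $k\le mn/\sigma_k^2$ finishes the proof. □

#### Discussion

The general algorithm solves a semidefinite program, which is slower than an SVD. Also, where the 2-norm bound is valid, the folklore argument gives mean squared error $O(\varepsilon^2)$ in place of our $\varepsilon$. Neither difference affects the theorem of [2], which asks for polynomial time and $o(1)$ error.

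## 7. APPENDIX

The following bound from [11] is used only in Section 5.2. We prove it by the argument of Kiefer and Wolfowitz [10].

LEMMA 6. *If $A$ has rank $k$ and entries in $[-1,1]$, then $\gamma(A)\le\sqrt k$.*

PROOF. Write $A_{ij}=u_i\cdot v_j$ with vectors in $\mathbb R^k$. Choose a probability vector $q$ maximizing the determinant of $S=\sum q_iu_iu_i^T$. The $u_i$ span $\mathbb R^k$, so $S$ is invertible. Replacing $u_i$ by $S^{-1/2}u_i$ and $v_j$ by $S^{1/2}v_j$, we may assume $S=I$.

Then $|v_j|^2=\sum_iq_iA_{ij}^2\le1$. By maximality, $\det((1-t)I+tu_iu_i^T)\le1$ for $0\le t\le1$, and differentiating at $t=0$ gives $|u_i|^2\le k$. Now rescale the $u_i$ by $k^{-1/4}$ and the $v_j$ by $k^{1/4}$. □

PROPOSITION 7. *No algorithm that is independent of both $k$ and $\zeta$ recovers a $1-o(1)$ fraction of the entries to within $o(1)$, with probability $1-o(1)$, on all instances allowed by Theorem 1.*

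PROOF. Let $m=n=r^2$ with $r\ge2$ a power of 2, and let all $p_{ij}=1$. Let $H$ be the Kronecker product of a symmetric $r\times r$ Hadamard matrix with $xx^T$, where $x\in\{\pm1\}^r$ sums to zero. Then $H$ has entries $\pm1$, its $r$ nonzero singular values equal $n^{3/4}$, and $HJ=JH=0$. Consider two deterministic instances:

- $M=J/2$ and $Z=H/2$. Here $k=1$, $\sigma_k=n/2$ and $|Z|=n^{3/4}/2$.
- $M=(J+H)/2$ and $Z=0$. Here $k=r+1$ and $\sigma_k=n^{3/4}/2$.

Both satisfy the hypotheses, and they give the same input. Their targets differ by $1/2$ in every entry. □

Finally, two examples with $m=n$ show why the 2-norm argument does not give the full theorem.

1. *Bounded variance is not enough.* Let $Z=0$ and all $p_{ij}=1$. Before scaling, let $M_{ij}=1+\eta_{ij}$, where $\eta_{ij}=\pm3n$ with probability $1/(2n^2)$ each and is zero otherwise. The variances are 9, and $A=J$. With probability tending to $1/e$, exactly one $\eta_{ij}$ is nonzero. Use the orthonormal vectors $e_i,\ (\mathbf 1-e_i)/\sqrt{n-1}$ on the left and the corresponding pair for $j$ on the right. In these coordinates $Y/n$ tends to $\operatorname{diag}(\pm3,1)$, so $Y_1/n$ tends to $\operatorname{diag}(\pm3,0)$. Thus every entry of $Y_1$ outside row $i$ and column $j$ is $o(1)$, whereas the true value is 1.

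2. *Omissions can inflate the error* (compare [13]). Let all $p_{ij}=1/2$, and let $Z$ be $\sqrt n$ times a block diagonal matrix of $d\times d$ Hadamard blocks, with $d$ fixed. Then $|Z|=\sqrt{dn}$. With probability $1-o(1)$, some block has exactly its positive entries revealed, and then $|W'|\ge d\sqrt n$. Since $d$ can be arbitrarily large, no bound $|W'|\le C(\sqrt n+|Z|)$ holds with an absolute constant $C$.
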